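\documentclass[reqno,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\newtheorem{rema}{Remark}[section]
\numberwithin{equation}{section}

\def\P{{\mathbb P}}
\def\E{{\mathbb E}}
\def\Var{{\rm Var}}
\def\dTV{d_{\rm TV}}
\def\QED{\hfill$\square$\vskip 3mm}

\begin{document}

\title{Variance and limit law of the height for a birth-and-death process
and its extension to general service times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\begin{minipage}{13.5cm}
{\bf Abstract}: Consider $N$ independent sources with exponential idle periods and a
service time distribution $G$ of finite mean, and let $H_N$ be the largest number of
active sources in a busy period. For exponential $G$, Wang, Wu and Zhu found the leading
term of $\Var(H_N)$ and bounded the fluctuations of $H_N$ by $\log N$. First, we find
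this variance up to $o(1)$, and we extend their formula to every $G$ whose integrated
tail is $o(1/\log t)$. The order of the variance is then decided by the behavior of $G$
near zero. Second, for load $\rho<1$, we prove that $H_N$ is asymptotic in total
variation to an explicit rounded logistic variable, which depends only on $N$ and
$\rho$, if and only if this tail condition holds. We also find the limit law for
$\rho=1$ under the tail condition, and for $\rho>1$ without it.
\end{minipage}\end{center}

\section{Introduction and statement of the results}

A standard model of a system with many users consists of $N$ independent sources, each
of which alternates between idle and active periods. All periods are independent. The
idle periods are exponential with rate $\nu>0$. The active periods, or service times,
have a distribution function $G$ with $G(0)=0$ and finite mean $1/\mu$. Let $X_t$ be the
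number of active sources at time $t$, and let $\rho=\nu/\mu$. When $G$ is exponential,
$\{X_t,t\ge0\}$ is the birth-and-death process on $\{0,1,\ldots,N\}$ with rates
$$q_{i,i+1}=(N-i)\nu,\qquad q_{i,i-1}=i\mu,$$
which drives the Anick--Mitra--Sondhi model \cite{AMS}. For other $G$ it is in general
not a Markov process.

A busy period is a maximal time interval on which $X_t>0$, and its {\it height} is the
maximum of $X_t$ over that interval. The system regenerates whenever it empties, so the
successive heights of a system started empty are independent copies of one random
variable $H_N$. We keep $\nu$ and $G$ fixed and let $N\to\infty$.

For $0<\rho<1$ the equation $x^x(1-x)^{1-x}=\rho^x$ has exactly one root $\alpha$ in
$(0,1)$, and $\alpha>\rho$. Put $f=f(\rho)=\alpha$ if $\rho<1$, and $f=1$ if $\rho\ge1$.
For exponential $G$, Videla \cite{Vid} proved that $\E(H_N)/N\to f$. Wang, Wu and Zhu
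then obtained the following result.

\begin{thm}[{\cite[Theorems 1.2 and 1.3]{WWZ}}]\label{thA}
Let $G$ be exponential. Then $\Var(H_N)/N\to f^2/\rho$, and $H_N/N\to f$ in probability.
If $\varphi(N)/\log N\to\infty$, then $(H_N-\E(H_N))/\varphi(N)\to0$ in probability.
\end{thm}

Both papers rest on the exact formula \cite[Lemma 1]{Vid}
\begin{equation}\label{exact}
\P(H_N>i)=\Big(\sum_{l=0}^{i}r(l)\Big)^{-1},\qquad
r(l):=\rho^{-l}\binom{N-1}{l}^{-1},\qquad 0\le i\le N-1,
\end{equation}
which is valid for exponential $G$. Here we sharpen Theorem~\ref{thA} and extend it to
general $G$, for which we know of no such formula. No smoothness of $G$ is assumed.

For $\rho<1$ set
\begin{equation}\label{mN}
\lambda=\frac{\alpha}{\rho(1-\alpha)}>1,\qquad
m_N=\alpha N-\frac1{\log\lambda}
\log\left(\frac{\lambda}{\lambda-1}\sqrt{\frac{2\pi\alpha N}{1-\alpha}}\right),
\end{equation}
and let $Y_N$ be the integer-valued random variable with
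\begin{equation}\label{YN}
\P(Y_N>i)=\frac1{1+\lambda^{\,i-m_N}},\qquad i\in\mathbb Z.
\end{equation}
Equivalently, $Y_N=\lceil m_N+\xi/\log\lambda\rceil$ with $\xi$ standard logistic. Both
$\E(Y_N)-m_N$ and $\Var(Y_N)$ are continuous $1$-periodic functions of $m_N$, and the
second is positive. For $\rho=1$ let $Y_N$ be uniform on $\{N-1,N\}$. For $\rho>1$ let
$Y_N=N$.

Apart from its mean, $G$ enters the results through
$$\psi_N=\int_0^\infty e^{-N\nu t}\,G(dt)\qquad\mbox{and}\qquad
g(t)=\mu\int_0^t(1-G(s))\,ds.$$
Note that $\psi_N\to0$. Our tail condition is
\begin{equation}\label{tail}
\lim_{t\to\infty}(1-g(t))\log t=0.
\end{equation}
It holds whenever $\int_1^\infty t\log t\,G(dt)<\infty$. It fails, for instance, if
$1-G(t)\sim1/(t\log^2t)$.

The first result concerns the variance and the mean.

\begin{thm}\label{th1}
{\rm(i)} Suppose that $\rho>1$ or that (\ref{tail}) holds. Then
\begin{align}
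\Var(H_N)&=(1+o(1))\,f^2N^2\psi_N+\Var(Y_N)+o(1),\label{var}\\
\E(H_N)&=\E(Y_N)-(1+o(1))\,fN\psi_N+o(1).\label{mean}
\end{align}
{\rm(ii)} If $G$ is exponential, then $\E(H_N)=\E(Y_N)-f/\rho+o(1)$ and
\begin{equation}\label{varexp}
\Var(H_N)=\frac{f^2}{\rho}(N+1)+\frac{2f}{\rho}\big(\E(Y_N)-fN-1\big)+\Var(Y_N)+o(1).
\end{equation}
{\rm(iii)} For every $G$ of finite mean, $H_N/N\to f$ in probability.
\end{thm}

The right side of (\ref{varexp}) is $(N-1)/\rho+o(1)$ for $\rho>1$, and $N-7/4+o(1)$ for
$\rho=1$. For $\rho<1$ it is
$$\frac{\alpha^2}{\rho}N-\frac{\alpha}{\rho\log\lambda}\log N
+(\mbox{a $1$-periodic function of }m_N)+o(1).$$

The second result identifies the fluctuations. For $\rho<1$ it also determines exactly
which $G$ give the same asymptotic law as the birth-and-death process. We write $\dTV$
for the total variation distance between the laws of two random variables.

\begin{thm}\label{th2}
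{\rm(i)} If $\rho>1$ or (\ref{tail}) holds, then $\dTV(H_N,Y_N)\to0$.

\noindent{\rm(ii)} Conversely, if $\rho<1$ and $\dTV(H_N,Y_N)\to0$, then (\ref{tail})
holds.
\end{thm}

Thus, under (\ref{tail}), the limit law does not depend on the shape of $G$. The variance
does, even in its order of magnitude.

\begin{corol}\label{co}
Let $\rho<1$ and assume (\ref{tail}).

\noindent{\rm(i)} If $G(t)\sim\gamma t^\beta$ as $t\downarrow0$, with $\gamma>0$ and
$0<\beta<2$, then
$$\Var(H_N)\sim\gamma\,\Gamma(1+\beta)\,\alpha^2\nu^{-\beta}N^{2-\beta}.$$
{\rm(ii)} $\Var(H_N)$ is bounded if and only if $G(t)=O(t^2)$ as $t\downarrow0$.

\noindent{\rm(iii)} $(H_N-\E(H_N))/\sqrt{\Var(H_N)}\to0$ in probability if and only if
$N^2\psi_N\to\infty$. Along a subsequence on which $N^2\psi_N$ is bounded, every limit
point in distribution is a non-degenerate lattice law.
\end{corol}

\begin{rema}{\rm
For exponential $G$ we have $\psi_N=1/(1+\rho N)$, so (\ref{var}) contains the variance
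formula of Theorem~\ref{thA}. Moreover, Theorems~\ref{th1}(ii) and \ref{th2}(i) show that
$H_N-\E(H_N)$ is then tight and has no subsequence tending to $0$ in probability. Hence,
for positive $\varphi$, the last conclusion of Theorem~\ref{thA} holds if and only if
$\varphi(N)\to\infty$.}
\end{rema}

\begin{rema}{\rm
For exponential $G$ our results can also be derived from (\ref{exact}) and Stirling's
formula; the main work is for general $G$. That the event $\{H_N=1\}$ produces the leading
term of the variance in the exponential case is already seen in the proof in \cite{WWZ}.
Feuillet and Robert \cite{FR} found the asymptotics of the hitting times of $0$ and of
high levels for the birth-and-death process, and (\ref{YN}) can be read as a race between
two such nearly exponential times. Cycle maxima of a fixed birth-and-death process are
studied in \cite{Bou}, and maxima of infinite-server queues over a given time window in
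\cite{AHS}. The local random walk approximation in Lemma~\ref{l4} follows the idea of
Aldous's clumping heuristic \cite{Ald}. Condition (\ref{tail}) has the form of Berman's
condition for Gaussian extremes \cite{Ber}. For oscillations caused by rounding, see
\cite{Jan}.}
\end{rema}

\section{Proofs}

The plan is as follows. Lemma~\ref{l2} replaces (\ref{exact}) by an identity between two
probabilities: that of going from $0$ to a high level, and that of going from the high
level to $0$. Lemma~\ref{l6} expresses both through one unknown number, and the identity
then determines this number. Very short busy periods are estimated separately in
Lemma~\ref{l5}.

Since $1-e^{-\rho}<\min(\rho,1)\le f$, we can fix $a$ with $1-e^{-\rho}<a<f$. Put
$$i_0=\lceil aN\rceil,\qquad I_N=\{i_0,\ldots,N-1\},\qquad
\theta=\frac{a}{\rho(1-a)}>\frac{e^\rho-1}{\rho}>1.$$
The letters $c,C$ denote positive constants which do not depend on $N$ or $i$ and may
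change from line to line. We always take $N$ large. The distribution function $g$ is
concave, so $g(t)\ge g(1)(t\wedge1)$. Also $g(t)\sim\mu t$ as $t\downarrow0$.

We construct the process as follows. Source $j$ receives {\it requests} at the points of
its own Poisson process of rate $\nu$ on $(0,\infty)$, and each request has an independent
duration with law $G$. A request which finds the source idle starts an active period of
that duration. Other requests are discarded. The initial state $(x_1,\ldots,x_N)$ lists
the residual active times, with $x_j=0$ for an idle source, and is independent of the
requests. The vector of residual times is a Markov process. Let ${\cal F}_1$ be generated
by the initial state and by the requests arriving in $(0,1]$, with their durations.

Under $\P_i$, exactly $i$ sources are initially active, and their residual times are
independent with distribution function $g$. Let $\P_i^b$ be $\P_i$ conditioned on
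$\max_jx_j\le b$. Under $\P_i^b$ the $i$ residual times are independent with distribution
function $g(t\wedge b)/g(b)\ge g(t)$. Under all these measures the jumps of $X$ are almost
surely $\pm1$. We take $H_N$ to be the height of the first busy period under $\P_0$, and
we set
$$\tau=\inf\{t\ge0:X_t=0\},\qquad\sigma_i=\inf\{t\ge0:X_t>i\}.$$

Let $Z_j(t)$ count the requests to source $j$, discarded or not, whose arrival time $s$ and
duration $S$ satisfy $s\le t<s+S$. Then $Z_j$ is an $M/G/\infty$ queue started empty. It is
classical \cite{Tak} that $Z_j(t)$ is Poisson with mean $\rho g(t)$, and that the busy
periods of $Z_j$ have mean $(e^\rho-1)/\nu$. By construction,
\begin{equation}\label{dom}
\mbox{source $j$ is idle at time $t$ whenever $x_j\le t$ and $Z_j(t)=0$.}
\end{equation}
Since $\sum_jZ_j$ is also an $M/G/\infty$ queue, $X$ almost surely visits $0$ at
arbitrarily large times.

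Let $p(t)$ be the probability that an initially idle source is active at time $t$. By
(\ref{dom}), $1-p(t)\ge e^{-\rho}$. Decomposing according to the start of the current
active period gives $p(t)=\int_0^t\nu(1-p(s))(1-G(t-s))\,ds$. Therefore
\begin{equation}\label{p}
\rho e^{-\rho}g(t)\le p(t)\le1-e^{-\rho}.
\end{equation}
Upward jumps of $X$ have stochastic intensity $(N-X_{t-})\nu$. So, for any initial law and
$0\le s<t$,
\begin{align}
\P(X\mbox{ jumps from $i$ to $i+1$ in }(s,t])&\le N\nu\int_s^t\P(X_v=i)\,dv,\label{up}\\
\P(X\mbox{ visits $0$ in }[s,t])&\le\P(X_t=0)+N\nu\int_s^t\P(X_v=0)\,dv.\label{zero}
\end{align}

\begin{lemma}\label{l1}
We have $r(i+1)\ge\theta r(i)$ for $i_0\le i\le N-2$. If $i/N\to x\in(0,1)$, then
$r(i)\le e^{-cN}$ when $x<f$, and $r(i)\ge e^{cN}$ when $x>f$, with $c=c(x)$. If $\rho<1$
and $i-m_N$ is bounded, then
\begin{equation}\label{rloc}
r(i)=(1-\lambda^{-1})\lambda^{\,i-m_N}(1+o(1)).
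\end{equation}
\end{lemma}

{\it Proof.} The first claim follows from $r(i+1)/r(i)=(i+1)/(\rho(N-1-i))$. For $x=i/N$
in a compact subset of $(0,1)$, Stirling's formula gives
$$r(i)=(1+o(1))\sqrt{\frac{2\pi Nx}{1-x}}\;e^{N\phi(x)},\qquad
\phi(x)=x\log\frac x\rho+(1-x)\log(1-x).$$
The function $\phi$ is strictly convex, with $\phi(0)=0$ and $\phi(1)=-\log\rho$. It is
negative on $(0,f)$ and, if $\rho<1$, positive on $(\alpha,1)$. This gives the second
claim. For $\rho<1$ we have $\phi(\alpha)=0$ and $\phi'(\alpha)=\log\lambda$. Hence
$N\phi(i/N)=(i-\alpha N)\log\lambda+o(1)$ when $i-\alpha N=O(\log N)$, and (\ref{rloc})
follows from (\ref{mN}).
\QED

\begin{lemma}\label{l2}
For every $G$ of finite mean and $1\le i\le N-1$,
\begin{equation}\label{id}
r(i)\,\P(H_N>i)=\P_i(\tau<\sigma_i).
\end{equation}
\end{lemma}

{\it Proof.} We use a level-crossing argument. Take the sources to be independent
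stationary alternating renewal processes on the whole line. At a fixed time a source is
active with probability $\rho/(1+\rho)$, and its residual time then has distribution
function $g$. The ends of its active periods form a stationary point process of intensity
$\nu/(1+\rho)$. Under the Palm measure of this point process the source is beginning an
idle period, while the other sources remain independent and stationary (see
\cite[Chapter 1]{BB}). It follows that, for $0\le l\le N-1$, the jumps of $X$ from $l+1$
to $l$ have intensity
$$\Lambda_l=\frac{N\nu}{1+\rho}\binom{N-1}{l}\frac{\rho^l}{(1+\rho)^{N-1}}
=\frac{\Lambda_0}{r(l)},$$
and that under their Palm measure the future of $X$ has the law it has under $\P_l$.

Keep only the jumps $i+1\to i$, called high, and the jumps $1\to0$, called low. The high
jumps whose successor is low have intensity $\Lambda_i\P_i(\tau<\sigma_i)$. The low jumps
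whose successor is high have intensity $\Lambda_0\P(H_N>i)$. These two kinds of points
alternate, so their numbers in any interval differ by at most one. Their intensities are
therefore equal.
\QED

\begin{lemma}\label{l3}
There is $c_0>0$ such that, for all large $N$ and all $i\in I_N$, $b\ge N$, $t\ge0$,
\begin{align}
\P_i^b(X_t\ge i)&\le e^{-c_0N(t\wedge1)},&\P_i^b(X_t=0)&\le e^{-c_0N},\label{fromi}\\
\P_0(X_t=0)&\le e^{-c_0N(t\wedge1)},&\P_0(X_t\ge i)&\le e^{-c_0N}.\label{from0}
\end{align}
\end{lemma}

{\it Proof.} Under $\P_0$, $X_t$ is binomial with parameters $N$ and $p(t)$. So
(\ref{from0}) follows from (\ref{p}), the inequality $a>1-e^{-\rho}$, and Hoeffding's
inequality.

Now work under $\P_i^b$, with $t>0$. Let $B_1$ count the initially idle sources with
$Z_j(t)>0$. Let $B_2$ count the initially active sources with $x_j\le t$ and $Z_j(t)=0$.
These are independent binomial variables, and $X_t-i\le B_1-B_2$ by (\ref{dom}). Put
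$v=Ng(t)e^{-\rho g(t)}$ and $a'=(1-a)(e^\rho-1)$, so that $a'<a$. Then $\E(B_2)\ge av$.
By convexity $e^{\rho g(t)}-1\le(e^\rho-1)g(t)$, so $\E(B_1)\le a'v$. With
$e^s=\sqrt{a/a'}$, Chernoff's bound gives
$$\P_i^b(B_1\ge B_2)\le\exp\{a'v(e^s-1)+av(e^{-s}-1)\}
=\exp\{-(\sqrt a-\sqrt{a'})^2v\}.$$
Since $v\ge Ne^{-\rho}g(1)(t\wedge1)$, the first bound in (\ref{fromi}) follows.

For the second, fix $h>0$ with $g(2h)\le1/2$, and let $N$ be so large that $g(N)\ge3/4$.
Consider an initially active source. For $t\le2h$ it is active at time $t$ with probability
at least $\P_i^b(x_j>2h)\ge1/3$. For $t>2h$, restricting to $x_j\le h$ and using
(\ref{p}), this probability is at least $\rho e^{-\rho}g(h)^2$. There are at least $aN$
such sources, and they are independent.
\QED

\begin{lemma}\label{l4}
Uniformly in $i\in I_N$ and $b\ge N$,
$$\P_i^b(\sigma_i>1)=1-\frac{\rho(N-i)}{i}+o(1).$$
\end{lemma}

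{\it Proof.} It suffices to consider sequences with $i/N\to y\in[a,1]$. Let $\Pi^+(t)$
count the requests to initially idle sources in $(0,t]$, and let $\Pi^-(t)$ count the
indices $j$ with $0<x_j\le t$. Since $Ng(t/N)/g(b)\to\mu t$, the processes $\Pi^+(\cdot/N)$
and $\Pi^-(\cdot/N)$ converge in law to independent Poisson processes of rates $(1-y)\nu$
and $y\mu$.

Fix $K>0$. We have $X=i+\Pi^+-\Pi^-$ on $[0,K/N]$ unless, in that interval, some source
receives two requests, or a request of duration at most $K/N$ arrives, or a source with
$0<x_j\le K/N$ receives a request. These exceptions have probability
$O(K^2/N+KG(K/N))$, which tends to $0$. Hence $\P_i^b(\sigma_i\le K/N)$ converges to the
probability that the difference of the two Poisson processes reaches $1$ by time $K$. As
$K\to\infty$, this probability increases to $\rho(1-y)/y$, because that ratio of rates is
at most $1/\theta<1$. Finally, by (\ref{up}) and (\ref{fromi}),
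$$\P_i^b(K/N<\sigma_i\le1)\le N\nu\int_{K/N}^1e^{-c_0Nt}\,dt\le\frac{\nu}{c_0}e^{-c_0K}.$$
Let $N\to\infty$ and then $K\to\infty$.
\QED

Let $\cal E$ be the event that the first busy period has ended by time $1$, and put
$\eta_N=\P_0({\cal E})$.

\begin{lemma}\label{l5}
We have $\P(H_N=1)\ge\psi_N$ and $\eta_N\le(1+o(1))\psi_N+N^{-3}$.
\end{lemma}

{\it Proof.} The height is $1$ exactly when no other source receives a request during the
first active period. So $\P(H_N=1)=\int e^{-(N-1)\nu t}G(dt)\ge\psi_N$.

Write $z=N\nu$. Fix $\delta\in(0,1/2)$, and choose $t_0\in(0,1]$ with $G(t_0)\le\delta$ and
$e^{\nu t_0}\le1+\delta$. On $\cal E$, either $X_1=0$, or $(0,1]$ contains a jump $0\to1$
other than the first one. Such jumps occur at rate $z$ while the system is empty and has
already received a request. Using (\ref{from0}) for $t\ge t_0$, we get
\begin{equation}\label{eta}
\eta_N\le z\int_0^{t_0}\big[(1-p(t))^N-e^{-zt}\big]dt+(1+z)e^{-c_0t_0N}.
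\end{equation}
Let $J(t)=\int_0^tG(s)\,ds$. A source which is idle at time $t$ has either received no
request or completed its first one. Hence, for $t\le t_0$,
$$1-p(t)\le e^{-\nu t}+\nu J(t)\le\exp\{-\nu t+(1+\delta)\nu J(t)\}.$$
The integrand in (\ref{eta}) is therefore at most
$F(t):=e^{-zt}(e^{(1+\delta)zJ(t)}-1)$. This function is absolutely continuous and
non-negative, $F(0)=0$, and almost everywhere
$$F'(t)=-zF(t)+(1+\delta)zG(t)\big(F(t)+e^{-zt}\big).$$
Integrate over $[0,t_0]$, and use $G\le\delta$ there together with
$z\int_0^\infty G(t)e^{-zt}dt=\psi_N$. This gives
$$\big(1-\delta(1+\delta)\big)\,z\int_0^{t_0}F(t)\,dt\le(1+\delta)\psi_N.$$
For each $\delta$, the last term of (\ref{eta}) is below $N^{-3}$ for large $N$. Since
$\delta$ is arbitrary, the lemma follows.
\QED

From now on let
$$b_N=e^{c_0N/4},\qquad L=b_N^2,\qquad w_N=g(b_N)^N,\qquad
\kappa_i=\P_i^{b_N}(\sigma_i>1).$$
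We always have $w_N=e^{-o(N)}$, and $w_N\to1$ under (\ref{tail}). By Lemma~\ref{l4},
$\kappa_i\ge1-1/\theta+o(1)\ge c$ for $i\in I_N$.

\begin{lemma}\label{l6}
There are numbers $u_i=u_i(N)\in[0,1]$ such that, uniformly in $i\in I_N$,
\begin{align}
\P(H_N>i)&=(1-\eta_N)(1-u_i)+O(e^{-cN}),\label{dec0}\\
\P_i^{b_N}(\tau<\sigma_i)&=\kappa_iu_i+O(e^{-cN}).\label{deci}
\end{align}
\end{lemma}

{\it Proof.} Let $X'_t$, $t\ge1$, count the active sources in a second system, which is
empty at time $1$ and is driven by the same requests after time $1$. Let $U_i$ be the event
that, on $[L,\infty)$, $X'$ visits $0$ before it exceeds $i$. This event is independent of
${\cal F}_1$, and its probability $u_i$ does not depend on the initial state of $X$.

We first couple $X$ and $X'$. Suppose that $\max_jx_j\le b_N$. If $Z_j(t)=0$ for some
$t\in[b_N,L]$, then source $j$ is idle at time $t$ in both systems, and its two versions
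agree from then on. Otherwise, a busy period of $Z_j$ of length at least $L-b_N$ starts in
$[0,b_N]$. The expected number of busy periods starting there is at most $\nu b_N$. By
regeneration and Markov's inequality, the second case has probability at most
$b_N(e^\rho-1)/(L-b_N)$. Summing over $j$, we see that, under $\P_0$ and under
$\P_i^{b_N}$,
\begin{equation}\label{couple}
X_t=X'_t\quad\mbox{for all }t\ge L
\end{equation}
outside an event of probability $O(N/b_N)=O(e^{-cN})$.

Next, note that $(1+N\nu L)e^{-c_0N}=O(e^{-cN})$. Under $\P_0$, (\ref{up}), (\ref{zero})
and (\ref{from0}) show that, outside an event of probability $O(e^{-cN})$, we have
$X\le i$ on $[0,L]$, $X>0$ on $[1,L]$, and (\ref{couple}). Assume these three properties.
If $\cal E$ occurs, then $H_N\le i$. If not, the first busy period covers $[1,L]$, and
$H_N\le i$ exactly when $U_i$ occurs. Since ${\cal E}\in{\cal F}_1$, this proves
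(\ref{dec0}).

Under $\P_i^{b_N}$, (\ref{up}), (\ref{zero}) and (\ref{fromi}) show that, outside an event
of probability $O(e^{-cN})$, there is no jump $i\to i+1$ in $(1,L]$, $X>0$ on $[0,L]$, and
(\ref{couple}) holds. Given these properties, $\tau<\sigma_i$ exactly when $\sigma_i>1$ and
$U_i$ occurs. Since $\{\sigma_i>1\}\in{\cal F}_1$, this proves (\ref{deci}).
\QED

Let $\widetilde H_N$ have the law of $H_N$ conditioned on $H_N>i_0$.

\begin{lemma}\label{l7}
For every $G$ of finite mean,
\begin{equation}\label{low}
\psi_N\le\P(H_N=1)\le\P(H_N\le i_0)\le(1+o(1))\psi_N+o(N^{-2}),
\end{equation}
and, for $i\in I_N$,
\begin{equation}\label{tails}
\P(\widetilde H_N\le i)\le C\frac{r(i)}{w_N}+Ce^{-cN},\qquad
\P(\widetilde H_N>i)\le\frac{C}{r(i)}.
\end{equation}
If $\rho>1$ or (\ref{tail}) holds, then
\begin{equation}\label{conv}
\begin{gathered}
\dTV(\widetilde H_N,Y_N)\to0,\\
\E(\widetilde H_N)-\E(Y_N)\to0,\qquad\Var(\widetilde H_N)-\Var(Y_N)\to0.
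\end{gathered}
\end{equation}
\end{lemma}

{\it Proof.} The event $\{\max_jx_j\le b_N\}$ has $\P_i$-probability at least $w_N$. So
Lemma~\ref{l2} gives
\begin{equation}\label{sand}
w_N\P_i^{b_N}(\tau<\sigma_i)\le r(i)\P(H_N>i)\le\P_i^{b_N}(\tau<\sigma_i)+1-w_N.
\end{equation}
The left inequality, (\ref{deci}) and $\kappa_i\ge c$ yield
$u_i\le Cr(i)/w_N+Ce^{-cN}$. In particular $u_{i_0}=O(e^{-cN})$, by Lemma~\ref{l1} and
$w_N=e^{-o(N)}$. Hence $\P(H_N\le i_0)=\eta_N+O(e^{-cN})$ by (\ref{dec0}), and (\ref{low})
follows from Lemma~\ref{l5}. Since $\eta_N\to0$, dividing (\ref{dec0}) by its value at
$i_0$ gives
\begin{equation}\label{cond}
\P(\widetilde H_N>i)=1-u_i+O(e^{-cN}).
\end{equation}
This proves the first bound in (\ref{tails}). The second follows from (\ref{id}).

If $\rho>1$, then $r(N-1)=\rho^{1-N}$. So (\ref{tails}) gives
$\P(\widetilde H_N\ne N)=O(e^{-cN})$, which implies (\ref{conv}).

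Now let $\rho\le1$ and assume (\ref{tail}), so that $w_N\to1$. Take $i=i(N)\in I_N$ with
$r(i)$ bounded. Inserting (\ref{dec0}) and (\ref{deci}) in (\ref{sand}) gives
$r(i)(1-u_i)=\kappa_iu_i+o(1)$. With (\ref{cond}), this means that
\begin{equation}\label{race}
\P(\widetilde H_N>i)=\frac{\kappa_i}{\kappa_i+r(i)}+o(1).
\end{equation}
Put $i_1=\lfloor m_N\rfloor$ if $\rho<1$, and $i_1=N-1$ if $\rho=1$. Let $i=i_1+k$ for a
fixed integer $k$. If $\rho<1$, then $\kappa_i\to1-\lambda^{-1}$ by Lemma~\ref{l4}, and
$r(i)$ is given by (\ref{rloc}). If $\rho=1$ and $k\le0$, then $\kappa_i\to1$, while
$r(i)=1$ for $k=0$ and $r(i)\to0$ for $k<0$. In each case (\ref{race}) gives
\begin{equation}\label{point}
\P(\widetilde H_N>i_1+k)-\P(Y_N>i_1+k)\to0.
\end{equation}
For $\rho=1$ and $k>0$, both probabilities vanish.

Finally, $r(i_1)$ is bounded away from $0$ and $\infty$. By Lemma~\ref{l1} and
(\ref{tails}), for $k\ge0$,
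$$\P(|\widetilde H_N-i_1|>k)\le C\theta^{-k}+Ce^{-cN}.$$
The left side vanishes for $k\ge N$, so it is at most $Ce^{-ck}$ for all $k\ge0$. The same
bound holds for $Y_N$. These uniform tail bounds and (\ref{point}) imply (\ref{conv}).
\QED

{\it Proof of Theorem~\ref{th1}.} (i) Let $\widetilde m=\E(\widetilde H_N)$ and
$d=\widetilde m-fN$. By (\ref{conv}), $d=\E(Y_N)-fN+o(1)=O(\log N)$. For $k=1,2$ put
$$R_k=\E\big[(\widetilde m-H_N)^k;\,H_N\le i_0\big].$$
Splitting according to whether $H_N\le i_0$, we have
\begin{equation}\label{split}
\E(H_N)=\widetilde m-R_1,\qquad
\Var(H_N)=\P(H_N>i_0)\Var(\widetilde H_N)+R_2-R_1^2.
\end{equation}
By (\ref{low}), $\P(2\le H_N\le i_0)=o(\psi_N)+o(N^{-2})$, and
\begin{align*}
R_k&=(\widetilde m-1)^k\P(H_N=1)+O\big(N^k\P(2\le H_N\le i_0)\big)\\
&=(1+o(1))(fN)^k\psi_N+o(N^{k-2}).
\end{align*}
As $\psi_N\to0$, we get $R_1^2=o(N^2\psi_N)+o(1)$. Now (\ref{var}) and (\ref{mean}) follow
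from (\ref{split}) and (\ref{conv}).

(ii) The exponential distribution satisfies (\ref{tail}). By (\ref{exact}),
$$\P(H_N=1)=\frac1{1+\rho(N-1)}=\frac1{\rho N}+\frac{\rho-1}{\rho^2N^2}+O(N^{-3}),$$
$$\P(H_N=2)=\frac2{\rho^2N^2}+O(N^{-3}),\qquad
\P(3\le H_N\le i_0)\le\sum_{l=3}^{i_0}r(l).$$
The ratio $r(l+1)/r(l)$ increases in $l$, so $r(l)\le\max\{r(4),r(i_0)\}=O(N^{-4})$ for
$4\le l\le i_0$. The last sum is therefore $O(N^{-3})$. It follows that
$$R_1=\frac f\rho+o(1),\qquad
R_2=\frac{f^2N}{\rho}+\frac{2f(d-1)}{\rho}+\frac{f^2(\rho+1)}{\rho^2}+o(1).$$
Substituting in (\ref{split}) and using (\ref{conv}) proves (ii).

(iii) By (\ref{low}), $\P(H_N\le i_0)\to0$. By (\ref{tails}), Lemma~\ref{l1} and
$w_N=e^{-o(N)}$, we have $\P(\widetilde H_N\le xN)\to0$ for $a<x<f$, and
$\P(\widetilde H_N>xN)\to0$ for $f<x<1$. Since $H_N\le N$, this proves (iii).
\QED

{\it Proof of Theorem~\ref{th2}.} Part (i) follows from (\ref{conv}), because
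$\dTV(H_N,\widetilde H_N)\le\P(H_N\le i_0)\to0$.

For (ii), let $\rho<1$. The idea is that one very long residual time keeps the system away
from $0$ until it has exceeded level $i$, and this lowers the right side of (\ref{id}).

Fix an integer $M$ with $1-1/M>\alpha$, and put $\delta=\rho e^{-\rho}g(1)\in(0,1)$. For any
initial state there is an integer $n\in[1,M]$ such that at most $N/M$ of the $x_j$ lie in
$(n-1,n]$. By (\ref{p}), each of the other sources is active at time $n$ with probability
at least $\delta$. So $X_n>\alpha N$ with probability at least $\delta^N$. Fix
$D>-\log\delta$ and put $b=e^{DN}$. The Markov property of the residual times at the
multiples of $M$ gives, for every initial state and every $i\le\alpha N$,
\begin{equation}\label{hit}
\P(\sigma_i>b)\le(1-\delta^N)^{\lfloor b/M\rfloor}\to0.
\end{equation}

Take $i=\lceil m_N\rceil+k$ with $k\ge0$ fixed. For large $N$ we have $aN\le i\le\alpha N$.
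If $\max_jx_j>b$, then $\tau>b$. Hence, by Lemma~\ref{l2} and (\ref{hit}),
$$r(i)\P(H_N>i)\le g(b)^i\,\P_i^b(\tau<\sigma_i)+o(1).$$
Moreover, by Lemma~\ref{l4}, (\ref{zero}) and (\ref{fromi}),
$$\P_i^b(\tau<\sigma_i)\le\P_i^b(\sigma_i>1)+\P_i^b(\tau\le1)=1-\lambda^{-1}+o(1).$$
On the other hand, the assumption $\dTV(H_N,Y_N)\to0$ and (\ref{rloc}) give
$$r(i)\P(H_N>i)=\frac{1-\lambda^{-1}}{1+\lambda^{m_N-i}}+o(1)
\ge\frac{1-\lambda^{-1}}{1+\lambda^{-k}}+o(1).$$
Thus $\liminf_Ng(e^{DN})^{aN}\ge1/(1+\lambda^{-k})$. Since $k$ is arbitrary,
$N(1-g(e^{DN}))\to0$. For $e^{DN}\le t<e^{D(N+1)}$ we have
$$(1-g(t))\log t\le D(N+1)\big(1-g(e^{DN})\big),$$
and (\ref{tail}) follows.
\QED

{\it Proof of Corollary~\ref{co}.} By (\ref{var}), $s_N^2:=\Var(H_N)$ is of exact order
$1+N^2\psi_N$. Also
$$\psi_N=\int_0^\infty G\Big(\frac{s}{N\nu}\Big)e^{-s}\,ds
\ge e^{-1}G\Big(\frac1{N\nu}\Big).$$
In case (i), dominated convergence gives $\psi_N\sim\gamma\,\Gamma(1+\beta)(N\nu)^{-\beta}$,
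and we apply (\ref{var}). The same display and the monotonicity of $G$ show that
$N^2\psi_N$ is bounded if and only if $G(t)=O(t^2)$. This proves (ii).

By Theorem~\ref{th2}, $H_N-m_N$ is tight and all its limit points are non-degenerate lattice
laws. By (\ref{mean}),
$$\E(H_N)-m_N=O(1+N\psi_N)=O(1)+o(s_N).$$
So $(H_N-\E(H_N))/s_N\to0$ in probability if $s_N\to\infty$. Along a subsequence on which
$s_N$ is bounded, every limit point is a non-degenerate lattice law. This proves (iii).
\QED

\end{document}
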